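# Large deviations for random approximate $t$-designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The moment operator of a Haar random gate-set $\mathcal S\subset U(d)$ splits into blocks $T_{\nu_{\mathcal S},\lambda}$ of dimension $d_\lambda$. Dulian and Sawicki modelled these blocks by Gaussian matrices and conjectured that the Gaussian tail bounds hold for the blocks themselves. We ask how a random gate-set actually produces a block of abnormally large norm, and with what probability. For fixed $d$, fixed $x>2$ and $|\mathcal S|\to\infty$, we find the leading asymptotics of $\log\mathbb P(\sqrt{|\mathcal S|}\,\|T_{\nu_{\mathcal S},\lambda}\|>x)$ in two regimes. If $1\ll d_\lambda\ll\sqrt{|\mathcal S|}$, the Gaussian model gives the right answer. If $d_\lambda\gg\sqrt{|\mathcal S|}$ and $\log d_\lambda\ll|\mathcal S|^{1/6}$, the exponent is only of order $\sqrt{|\mathcal S|}\log(d_\lambda/\sqrt{|\mathcal S|})$, so the conjecture fails. The exact rate is then the smaller of two explicit costs. One is the cost of making order $\sqrt{|\mathcal S|}$ gates nearly agree on a single state, and the other is the cost of making fewer gates nearly coincide. When one cost is asymptotically smaller, we show that the gate-set conditioned on the deviation contains the corresponding configuration.

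## 1 Introduction and Main Results

An approximate $t$-design is an ensemble of unitaries that can replace the Haar measure $\mu$, up to a small error, in averages of $U^{\otimes t}\otimes\bar U^{\otimes t}$. The simplest way to obtain one is to sample it. Fix $d\ge2$ and let $U_1,\dots,U_n$ be independent Haar random elements of $U(d)$. As in [1], we consider two settings:

- the *Haar random* gate-set $\mathcal S=\{U_1,\dots,U_n\}$, for which we put $m=\sqrt{|\mathcal S|}$;
- the *symmetric Haar random* gate-set $\mathcal S=\{U_1^{\pm1},\dots,U_n^{\pm1}\}$, for which we put $m=\frac12\sqrt{|\mathcal S|}$.

Let $\Lambda_t$ be the set of nonzero integer sequences $\lambda_1\ge\dots\ge\lambda_d$ with sum zero whose positive entries add up to at most $t$. These label the nontrivial irreducible components $\pi_\lambda$ of $U^{\otimes t}\otimes\bar U^{\otimes t}$. For the uniform measure $\nu_{\mathcal S}$ on $\mathcal S$, put
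$$T_{\nu_{\mathcal S},\lambda}=\frac1{|\mathcal S|}\sum_{U\in\mathcal S}\pi_\lambda(U),\qquad \delta(\nu_{\mathcal S},\lambda)=\|T_{\nu_{\mathcal S},\lambda}\|,\qquad d_\lambda=\dim\pi_\lambda .$$
The error of $\mathcal S$ as a $t$-design is the maximum of $\delta(\nu_{\mathcal S},\lambda)$ over $\Lambda_t$.

Dulian and Sawicki [1] proved that, for fixed $\lambda$ and $n\to\infty$, the matrix $\sqrt{|\mathcal S|}\,T_{\nu_{\mathcal S},\lambda}$ converges in law to a Gaussian matrix $T_\lambda$. It is GOE or GUE in the symmetric setting and real or complex Ginibre otherwise, according to whether $\pi_\lambda$ is real or complex. Let $c_*=\frac12,1,1,2$ in these four cases, and write
$$\delta(\lambda)=\|T_\lambda\|,\qquad P_\lambda(x)=\mathbb P\big(\sqrt{|\mathcal S|}\,\delta(\nu_{\mathcal S},\lambda)>x\big).$$
Conjecture 1 of [1] asserts that the tail bound of the model holds for every $\lambda$ and every $|\mathcal S|\ge3$:
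$$P_\lambda(2+\epsilon)\le\tfrac12e^{-c_*d_\lambda\epsilon^2/2}.\tag{1}$$

It is not hard to see that (1) fails for each $|\mathcal S|\ge5$ once $d_\lambda$ is large (Section 2). This leaves three questions. Where does the model stop describing the tail? What replaces it? What does a gate-set with an abnormally large block look like?

In all results below, $d$ and $x>2$ are fixed, $n\to\infty$, and $\lambda\in\bigcup_t\Lambda_t$ depends on $n$. They hold in both settings. The first says that the model is right for small blocks.

**Theorem 1.** *If $d_\lambda\to\infty$ and $d_\lambda=o(\sqrt n)$, then*
$$\log P_\lambda(x)\sim\log\mathbb P(\delta(\lambda)>x)\sim-c_*d_\lambda\int_2^x\sqrt{y^2-4}\,dy .$$

For larger blocks the answer is different. Let $\theta=\theta(x)>1$ solve $\theta+1/\theta=x$, and put
$$\alpha(x)=\begin{cases}x-2&\text{in the symmetric setting},\\[2pt] \displaystyle\max_{1/\theta\le\omega\le\theta}\sqrt{\omega^2-\frac{\omega}{x-\omega}}&\text{in the Haar random setting}.\end{cases}$$
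With $h(\lambda)=\lambda_1-\lambda_d$, define
$$L=\log\frac{d_\lambda}{m},\qquad L'=\log\frac{h(\lambda)^{d^2-1}}{m}.$$
The next theorem is our main result.

**Theorem 2.** *Assume that*
$$d_\lambda/\sqrt n\to\infty,\qquad \log d_\lambda=o(n^{1/6}).\tag{2}$$
*Then*
$$-\log P_\lambda(x)\sim m\,\min\{\theta(x)L,\ \alpha(x)L'\}.$$

The tails of the model therefore break down at $|\mathcal S|\asymp d_\lambda^2$, where the number of gates equals the number of entries of the block. In the range (2), the distinction between real and complex representations disappears, and the dimension $d^2-1$ of $PU(d)$ enters. For the blocks that first appear at order $t$, the result takes the following form.

**Corollary 3.** *If $t^{d-1}/\sqrt n\to\infty$ and $\log t=o(n^{1/6})$, then*
$$-\log\mathbb P\Big(\max_{\lambda\in\Lambda_t\setminus\Lambda_{t-1}}\sqrt{|\mathcal S|}\,\delta(\nu_{\mathcal S},\lambda)>x\Big)\sim m\min\Big\{\theta(x)\log\frac{t^{d-1}}m,\ \alpha(x)\log\frac{t^{d^2-1}}m\Big\}.$$

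The two terms come from two kinds of bad gate-sets. For $A\subset\{1,\dots,n\}$, let $T_A$ be the average of $\pi_\lambda$ over the gates $U_i$, $i\in A$, together with their inverses in the symmetric setting. We write $\operatorname{tr}$ for the normalized trace.

**Theorem 4.** *Assume (2) and $L'/L\to r\in[2,\infty]$, and fix $\tau>0$. Conditionally on $\sqrt{|\mathcal S|}\,\delta(\nu_{\mathcal S},\lambda)>x$, the following holds with probability tending to one.*

1. *If $\theta(x)<r\alpha(x)$, there is a set $A$ with $\big||A|/m-\theta(x)\big|\le\tau$, $\ \|T_A\|\ge1-\tau$ and $\operatorname{tr}T_A^\dagger T_A\le\tau$.*
2. *If $\theta(x)>r\alpha(x)$, there is a set $A$ with $\big||A|/m-\alpha(x)\big|\le\tau$ and $\operatorname{tr}T_A^\dagger T_A\ge1-\tau$.*

In the first case the gates of $A$ nearly agree on one state, although their average is small on most states. In the second case they nearly agree on most states. Under (2) one always has $L'\ge2L$ for large $n$. For finite $r$ there is exactly one transition point in $x$, with the second case below it and the first above it (see Example 1).

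**Earlier work.** The matrix Chernoff bounds of [2] carry a factor $d_\lambda$, so at fixed $x$ they give no information on large blocks. In the range (2), the results of Brailovskaya and van Handel [3] show that the typical rescaled norm is $2$. Together with Talagrand's inequality they give $P_\lambda(x)\le e^{-c(x)\sqrt n}$. This is the best earlier bound we know, and it misses the unbounded factor $L$ in the exponent.

Exact tail exponents are known in other models. For a fixed number of random permutations they are governed by Friedman's tangles [7, 8, 9], and our first mechanism is the analogue of a vertex with many loops. Guionnet and Husson [10] proved that the Gaussian rate holds for a class of matrices with independent entries. Closest in spirit is the work of Augeri and Basak [11] on sparse Wigner matrices, where two mechanisms also compete. As they do, we separate a structured part from a remainder that concentrates faster. They find the structured part among the large coordinates of an eigenvector and use the independence of the entries.

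Here there are neither independent entries nor preferred coordinates. We instead encode the top eigenvector by a short list of gates, using the mistake bound for online learning of quantum states [12]. We then take a union bound over lists, as in sample compression [13].

We do not treat the window $d_\lambda\asymp\sqrt n$, or the exact rate beyond the range (2). Our results do not decide the spectral gap conjecture discussed in [1]. Results quoted from the literature are labelled as Facts.

## 2 Moment operators

Write $\pi=\pi_\lambda$, $N=d_\lambda$ and $h=h(\lambda)$. Constants $c,C>0$ may depend on $d$ and on fixed parameters, but not on $n$ or $\lambda$.

To treat both settings together, put
$$H(U)=\begin{pmatrix}0&\pi(U)\\ \pi(U)^\dagger&0\end{pmatrix}\quad\text{(Haar random)},\qquad H(U)=\pm\frac{\pi(U)+\pi(U)^\dagger}{2}\quad\text{(symmetric)},$$
with a fixed choice of sign. These are Hermitian contractions of size $D=2N$ and $D=N$ respectively. Let
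$$H_i=H(U_i),\qquad X_A=\frac1m\sum_{i\in A}H_i,\qquad X=X_{\{1,\dots,n\}} .$$
Then $m^2\le n\le2m^2$ and $\|X\|=\sqrt{|\mathcal S|}\,\delta(\nu_{\mathcal S},\lambda)$. In the Haar random setting every $X_A$ has a symmetric spectrum. In the symmetric setting $\|X\|$ is the larger of the values of $\lambda_{\max}(X)$ for the two signs. It therefore suffices to study $\lambda_{\max}(X)$. Our upper bounds hold for either sign, and lower bounds use the plus sign.

Schur's orthogonality relations give $\mathbb EH=0$ and, for every matrix $M$,
$$\mathbb E|\operatorname{Tr}MH|^2\le\frac2N\|M\|_{\rm HS}^2.\tag{3}$$
They also give $\mathbb E\,\pi Z\pi^\dagger=\operatorname{tr}Z$, while $\mathbb E\,\pi Z\pi$ is $Z^T/N$ for real $\pi$ (in a real basis) and $0$ for complex $\pi$. Hence
$$\Big\|\frac n{m^2}\,\mathbb E\,HZH-\Gamma_0(Z)\Big\|\le\frac{\|Z\|}N.\tag{4}$$
Here $\Gamma_0(Z)=\operatorname{tr}Z$ in the symmetric setting, and $\Gamma_0(Z)=\operatorname{diag}(\operatorname{tr}Z_{22},\operatorname{tr}Z_{11})$ in the Haar random setting. Scalars stand for multiples of the identity.

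The next lemma gives the probability that a single gate takes part in either mechanism. Its proof contains a quantitative form of the decay of normalized characters studied in [14].

**Lemma 5.** *Let $0<\tau<1$ and let $v_\lambda$ be a unit highest weight vector. There are constants $C=C(d)$ and $c_\tau=c(d,\tau)>0$ such that*

(a) $\mu(|\operatorname{tr}\pi|>\tau)\le C(\tau h)^{-(d^2-1)}$ *and* $\mu(\|\pi-1\|\le\tau)\ge c_\tau h^{-(d^2-1)}$;

(b) $\mu(\operatorname{Re}\langle v_\lambda,\pi v_\lambda\rangle>1-\tau)\ge c_\tau/N$.

*Proof.* Put $s=\binom d2$. Weyl's formula $d_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}$ gives
$$N\le(h+1)^s,\qquad d_{k\lambda}\le k^sN.\tag{5}$$

(a) Let $\mathcal P_\lambda$ be the set of Gelfand–Tsetlin patterns with top row $\lambda$. Then $|\mathcal P_\lambda|=N$ and $\mathcal P_\lambda+\mathcal P_\lambda\subset\mathcal P_{2\lambda}$. Deleting the bottom entry maps $\mathcal P_\lambda$ onto a set $Q$ which indexes the irreducible components of $\pi$ restricted to $U(2)\times U(1)^{d-2}$.

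The fibre whose row of length $k$ is $(\lambda_1,\dots,\lambda_{k-1},\lambda_d)$, for $2\le k\le d$, has $h+1$ points. Adding it to one chosen point of each fibre produces $(h+1)|Q|$ distinct points of $\mathcal P_{2\lambda}$. By (5), $|Q|\le2^sN/h$.

At $\operatorname{diag}(z_1,\dots,z_d)$, the character of each component has modulus at most $2/|z_1-z_2|$. Let $\Delta(U)$ be the diameter of the spectrum of $U$. Ordering the eigenvalues suitably, we get
$$|\operatorname{tr}\pi(U)|\le\frac{2^{s+1}}{h\,\Delta(U)}.$$
On the other hand, the eigenvalues of $\pi(U)$ have the form $\prod_i(z_i/z_1)^{w_i}$ with $|w_i|\le h$, so $\|\pi(U)-1\|\le dh\,\Delta(U)$. Since $\Delta$ is comparable to the distance from the identity in $PU(d)$, we have $\mu(\Delta\le u)\asymp u^{d^2-1}$ for $u\le1$. Both bounds follow.

(b) Let $f=\langle v_\lambda,\pi v_\lambda\rangle$. The vector $v_\lambda^{\otimes k}$ generates $\pi_{k\lambda}$, so $\mathbb E|f|^{2k}=1/d_{k\lambda}$. By (5),
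$$\frac{k^{-s}}N\le\mathbb E|f|^{2k}\le\mu(|f|>1-\tau/2)+\frac{(1-\tau/2)^{2k-2}}N .$$
A large $k=k(d,\tau)$ gives $\mu(|f|>1-\tau/2)\ge c/N$. The maximal torus acts on $v_\lambda$ by a nontrivial character, so the law of $f$ is rotation invariant. This proves (b). ∎

If all $n$ gates lie in the set from (b), then $\delta(\nu_{\mathcal S},\lambda)>1-\tau$. Thus $P_\lambda(x)\ge(c/d_\lambda)^n$ for fixed $n$ and $x<\sqrt{|\mathcal S|}$. For $|\mathcal S|\ge5$ this contradicts (1) as $d_\lambda\to\infty$.

By (5), we also have $h^{d^2-1}\ge N^2$ for large $N$, and hence $L'\ge2L$.

## 3 Tools

**Gaussian tails.** The rate in Theorem 1 is the known rate for the model.

**Fact 1** ([15, 16, 10]). *For $x>2$ and $d_\lambda\to\infty$,* $\ \log\mathbb P(\delta(\lambda)>x)\sim-c_*d_\lambda\int_2^x\sqrt{y^2-4}\,dy$.

**Empirical processes.** We use Bousquet's form of Talagrand's inequality.

**Fact 2** ([6]). *Let $V_1,\dots,V_n$ be i.i.d. Let $\mathcal G$ be a countable, uniformly bounded class of functions with $\mathbb Eg(V_1)=0$ and $g\le b$. Put $Y=\sup_{g}\sum_ig(V_i)$ and $w=n\sup_g\mathbb Eg(V_1)^2+2b\,\mathbb EY$. Then for $u>0$,*
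$$\mathbb P(Y\ge\mathbb EY+u)\le\exp\Big(-\frac{u^2}{2w+2bu/3}\Big).$$

**The typical edge.** The next statement combines the universality theorem of [3], the two-sided bound of [4] and Lehner's formula [5]. It follows by integrating the tail bounds in Theorems 2.2 and 2.4 of [4] and using formula (1.6) there.

**Fact 3.** *Let $Y$ be a sum of independent centred Hermitian $D\times D$ matrices of norm at most $R$, where $D\ge2$. Let $B$ be deterministic and Hermitian. Put $\Gamma(Z)=\mathbb E\,YZY$, $\sigma^2=\|\Gamma(1)\|$ and $\sigma_1^2=\sup_{\|M\|_{\rm HS}\le1}\mathbb E|\operatorname{Tr}MY|^2$. Then, with a universal constant $C$,*
$$\mathbb E\Big|\lambda_{\max}(B+Y)-\inf_{Z>0}\lambda_{\max}\big(B+Z^{-1}+\Gamma(Z)\big)\Big|\le C\big(\sqrt{\sigma\sigma_1}\log^{3/4}D+R^{1/3}\sigma^{2/3}\log^{2/3}D+R\log D\big).$$

For Hermitian $B$ define
$$\Phi(B)=\inf_{\omega>\lambda_{\max}(B)}\big[\omega+\operatorname{tr}(\omega-B)^{-1}\big].$$
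This function is monotone, and it satisfies $\Phi(B+s)=\Phi(B)+s$ for real $s$ and $\Phi(0)=2$. In particular it is $1$-Lipschitz in operator norm.

**Lemma 6.** *Assume (2). Let $W\subset U(d)$ have $\mu(W)=o(1/m)$, and let $n'\le n$ with $n'/n\to1$. Put $Y=m^{-1}\sum_{i\le n'}H(V_i)$, where the $V_i$ are independent with law $\mu(\cdot\,|\,W^c)$. Then*
$$\mathbb E|\lambda_{\max}(B+Y)-\Phi(B)|\to0,$$
*uniformly over deterministic $B$ in the real span of the matrices $H(U)$. The error depends on $W$ and $n'$ only through upper bounds on $m\mu(W)$ and $1-n'/n$.*

*Proof.* Couple each $V_i$ with a Haar random gate so that they differ with probability $\mu(W)$. The expected norm of the change in $Y$ is at most $2n\mu(W)/m=o(1)$, so we may take $W=\emptyset$. In Fact 3 we then have $\sigma=O(1)$, $\sigma_1=O(N^{-1/2})$ and $R=1/m$. The error there is $o(1)$ by (2).

Next we replace $\Gamma$ by $\Gamma_0$. Both maps are positive. Substituting $(Z^{-1}+\epsilon)^{-1}$ for $Z$ therefore increases either objective by at most $\epsilon$, and it ensures $\|Z\|\le1/\epsilon$. On such $Z$ the two objectives differ by $o(1)$, by (4). Hence their infima differ by $o(1)$.

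It remains to identify the infimum for $\Gamma_0$ with $\Phi(B)$. In the Haar random setting, let $V$ be a unitary polar factor of the upper right block of $B$, and let $\Sigma=\left(\begin{smallmatrix}0&V\\V^\dagger&0\end{smallmatrix}\right)$. Then $\Sigma$ commutes with $B$, and $\Gamma_0(\Sigma Z\Sigma)=\Sigma\Gamma_0(Z)\Sigma$. The objective is convex, so we may restrict to $Z$ commuting with $\Sigma$. For these, $\Gamma_0(Z)=\operatorname{tr}Z$.

In both settings the objective is now $\omega+\operatorname{tr}Z$, where $\omega=\lambda_{\max}(B+Z^{-1})>\lambda_{\max}(B)$. We have $Z\ge(\omega-B)^{-1}$, and $Z=(\omega-B)^{-1}$ is admissible. So the infimum is $\Phi(B)$. ∎

**Compression.** The following is the matrix multiplicative weights argument behind the mistake bound of [12]. We include its short proof.

**Fact 4.** *Let $H_1,\dots,H_n$ be Hermitian contractions on $\mathbb C^D$, let $v$ be a unit vector and let $0<\eta\le1$. There is a list of at most $4\eta^{-2}\log D$ pairs $(i_j,s_j)\in\{1,\dots,n\}\times\{\pm1\}$ such that the state*
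$$\rho=e^M/\operatorname{Tr}e^M,\qquad M=\frac\eta2\sum_js_jH_{i_j},\tag{6}$$
*satisfies $|\langle v,H_iv\rangle-\operatorname{Tr}\rho H_i|\le\eta$ for every $i$.*

*Proof.* Start from the empty list. If $s(\langle v,H_iv\rangle-\operatorname{Tr}\rho H_i)>\eta$ for some pair $(i,s)$, append that pair. By the Golden–Thompson inequality and $e^y\le1+y+y^2$ for $|y|\le1$, this increases $\log\operatorname{Tr}e^M$ by at most $\frac\eta2s\operatorname{Tr}\rho H_i+\frac{\eta^2}4$. Hence $\log\operatorname{Tr}e^M-\langle v,Mv\rangle$ decreases by at least $\eta^2/4$. This quantity starts at $\log D$ and is never negative. ∎

## 4 Blocks of small dimension

*Proof of Theorem 1.* We use a multiplicative form of Lindeberg's replacement method. We may assume $N\le m$. Fix a smooth function $\psi$ that is constant near $+\infty$ and near $-\infty$, and put
$$F(M)=N^{-1/2}\log\operatorname{Tr}e^{\sqrt NM},\qquad f(M)=e^{N\psi(F(M))}.$$
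Then $0\le F-\lambda_{\max}\le N^{-1/2}\log D=o(1)$.

Let $E$ be either $E_1=H(U)/m$ or $E_2=(H(U')+H(U''))/(\sqrt2m)$, with independent Haar random gates. These two matrices have the same mean and covariance. Fix a Hermitian $M$, let $\rho=e^{\sqrt NM}/\operatorname{Tr}e^{\sqrt NM}$, and set
$$y=|\operatorname{Tr}\rho E|+\frac1{m\sqrt N}.$$
Then $y\le3/m$, and $\mathbb Ey^2\le C/(Nm^2)$ by (3).

Duhamel's formula and Hölder's inequality give
$$|\partial_s^k\operatorname{Tr}e^{\sqrt N(M+sE)}|\le(\sqrt N\|E\|)^k\operatorname{Tr}e^{\sqrt N(M+sE)}.$$
Along the segment $M+sE$, $0\le s\le1$, it follows that
$$|F''|\le\frac{C\sqrt N}{m^2},\qquad|F'''|\le\frac{CN}{m^3},\qquad|F'|\le|\operatorname{Tr}\rho E|+\frac{C\sqrt N}{m^2}\le Cy .$$
On this segment $f$ stays within a factor $e^{CN/m}=O(1)$ of $f(M)$. By the chain rule,
$$\mathbb E\sup_{0\le s\le1}|f'''|\le Cf(M)\,\mathbb E\Big(N^3y^3+\frac{N^{5/2}y}{m^2}+\frac{N^2}{m^3}\Big)\le C\frac{N^2}{m^3}f(M).$$
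Taylor's formula now gives $\mathbb Ef(M+E_1)=e^{O(N^2/m^3)}\,\mathbb Ef(M+E_2)$, uniformly in $M$.

Replace the $n$ summands of $X$ one at a time. This shows that doubling the number of gates changes $\log\mathbb Ef(X)$ by $O(N^2/m)$. Keep doubling with $\lambda$ fixed. The errors form a geometric series, and by the central limit theorem of [1] the matrices converge in law to $G$, which is $T_\lambda$ or its Hermitian dilation. Thus
$$|\log\mathbb Ef(X)-\log\mathbb Ef(G)|\le CN^2/m=o(N).$$

Given $K,\epsilon>0$ and $z>2$, choose $\psi\le0$ equal to $0$ on $[z,\infty)$ and to $-K$ on $(-\infty,z-\epsilon]$. Then
$$\mathbb P(\lambda_{\max}(X)>z)\le e^{o(N)}\big(\mathbb P(\lambda_{\max}(G)>z-2\epsilon)+e^{-KN}\big),$$
and the same holds with $X$ and $G$ exchanged. Use the first inequality at $z=x$ and the second at $z=x+2\epsilon$. The theorem follows from Fact 1 on taking $K$ large and $\epsilon\to0$. ∎

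## 5 Blocks of large dimension

Throughout this section we assume (2). Thus $L\to\infty$ and $\log^3N=o(m)$.

For $0\le a<\omega$, put
$$g_a(\omega)=\frac1{\omega-a}\quad\text{(symmetric)},\qquad g_a(\omega)=\frac\omega{\omega^2-a^2}\quad\text{(Haar random)}.$$
This equals $\operatorname{tr}(\omega-aH(1))^{-1}$ for the plus sign, and it is strictly increasing in $a$. For $\omega>\|X_A\|$ we have, in the sense of functional calculus,
$$\operatorname{tr}(\omega-X_A)^{-1}\le\operatorname{tr}g_{|X_A|}(\omega).\tag{7}$$

On $[1/\theta,\theta]$, let $u(\omega)=\omega-1/(x-\omega)$. Put $\phi=u$ in the symmetric setting and $\phi(\omega)=\sqrt{\omega u(\omega)}$ in the Haar random setting. A geometric mean of nonnegative concave functions is concave, so $\phi$ is concave in both cases. It vanishes at the endpoints and satisfies $0<\phi(\omega)<\omega$ between them. Its maximum is $\alpha$, attained at an interior point $\omega_*>\alpha$. Direct calculation shows that, for $\omega\in[1/\theta,\theta]$ and $0\le a<\omega$,
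$$\omega+g_a(\omega)-x\ \text{ has the same sign as }\ a-\phi(\omega).\tag{8}$$

### 5.1 Two ways to produce a large norm

**Lemma 7.** $\ P_\lambda(x)\ge\exp\big(-(1+o(1))\,m\min\{\theta L,\alpha L'\}\big)$.

*Proof.* Fix $s>0$, put $k=\lceil sm\rceil$, and let $W$ be a set with $\mu(W)=o(1/m)$. The set $A=\{i:U_i\in W\}$ has exactly $k$ elements with probability
$$\binom nk\mu(W)^k(1-\mu(W))^{n-k}\ge(m\mu(W))^ke^{-O(m)}.\tag{9}$$
Condition on such an $A$ and on its gates. By Lemma 6, $\lambda_{\max}(X)=\Phi(X_A)+o(1)$ in probability. So it suffices to choose $W$ for which $\Phi(X_A)$ exceeds $x$ by a fixed margin.

*A common state.* Let $s>\theta$, and let $W$ consist of the gates with $\operatorname{Re}\langle v_\lambda,\pi v_\lambda\rangle>1-\tau$ and $|\operatorname{tr}\pi|\le\tau$. Lemma 5 and Chebyshev's inequality give $\mu(W)\asymp1/N$. We have $\lambda_{\max}(X_A)\ge(1-\tau)s$ and $\operatorname{tr}X_A\ge-2\tau s$. By Jensen's inequality,
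$$\Phi(X_A)\ge\inf_{\omega>(1-\tau)s}\Big(\omega+\frac1{\omega+2\tau s}\Big).$$
As $\tau\to0$, the right side tends to $s+1/s>x$. The bound in (9) is $e^{-(s+o(1))mL}$.

*A cluster.* Let $s>\alpha$ and $W=\{\|\pi-1\|\le\tau\}$. Then $\mu(W)\asymp h^{-(d^2-1)}$ by Lemma 5, and
$$\Phi(X_A)\ge\Phi(sH(1))-\tau s-o(1),\qquad\Phi(sH(1))=\min_{\omega>s}\big(\omega+g_s(\omega)\big).$$
This minimum exceeds $x$. For $\omega\in[1/\theta,\theta]$ this follows from (8), and for other $\omega$ we already have $\omega+1/\omega>x$. So a small $\tau$ suffices. The bound in (9) is $e^{-(s+o(1))mL'}$.

Let $s\downarrow\theta$ in the first construction and $s\downarrow\alpha$ in the second. ∎

### 5.2 The gates responsible for a deviation

The key step shows that, outside an event of negligible probability, the largest eigenvalue is controlled by $O(m)$ gates. These are of two types, costing $L'$ and $L$ per gate.

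**Lemma 8.** *Fix $\kappa,\epsilon>0$. With probability at least $1-e^{-(\kappa-o(1))mL}$, there are disjoint sets $A_1,A_2\subset\{1,\dots,n\}$ such that*
$$\lambda_{\max}(X)\le\Phi(X_{A_1\cup A_2})+3\epsilon,\qquad\operatorname{tr}X_{A_2}^2\le\epsilon,\qquad L'|A_1|+L|A_2|\le\kappa mL.\tag{10}$$

*Proof.* Choose $K\to\infty$ so slowly that $K\le L$ and $K^2\log^3N=o(m)$. Put
$$\eta=\frac1{KL},\qquad\ell=\lfloor4\eta^{-2}\log D\rfloor,\qquad p=\frac2{\eta^2N}.$$
For large $n$ we have $L\le\log N$ and $\log n\le2\log N$. Hence
$$\ell=o(m),\qquad\ell\log n=o(mL),\qquad\log\frac1\eta=o(L),\qquad\frac{np}m=e^{-(1-o(1))L}.\tag{11}$$
There are at most $(2n+1)^\ell=e^{o(mL)}$ lists of length at most $\ell$. In Steps 1–3 we fix one of them, and in Step 4 we take a union bound.

*Step 1: the gates detected by the list.* Let $I$ be the set of indices in the list and let $\rho$ be the state (6). It depends only on the gates indexed by $I$. Put
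$$W=\{U:|\operatorname{Tr}\rho H(U)|>\eta\},\qquad A=\{i\notin I:U_i\in W\}.$$
By (3), $\mu(W)\le p$. Condition on the gates in $I$, take $k=\lceil\kappa m\rceil$, and use $m^k/k!\le e^m$. This gives
$$\mathbb P(|A|>\kappa m)\le\frac{(np)^k}{k!}\le e^m\Big(\frac{np}m\Big)^k\le e^{-(\kappa-o(1))mL}.$$
In Steps 2 and 3 we work on the event $|A|\le\kappa m$.

*Step 2: the other gates.* For a unit vector $v$, let $f_v(U)=\min\{\langle v,H(U)v\rangle,\,2\eta\}$, and define
$$\Xi=\sup_{\|v\|=1}\Big(\langle v,X_Av\rangle+\frac1m\sum_{i\notin I\cup A}f_v(U_i)\Big).$$
Condition on $A$ and on the gates in $I\cup A$, and write $\mathbb E'$ for the conditional expectation. The remaining $n'=n-O(m)$ gates are independent with law $\mu(\cdot\,|\,W^c)$. Removing the truncation can only increase $\Xi$, so Lemma 6 gives
$$\mathbb E'\Xi\le\Phi(X_A)+o(1),\tag{12}$$
uniformly in the list and in the conditioning.

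Under the Haar measure, $\langle v,Hv\rangle$ has mean zero and second moment at most $2/N$. Hence $|\mathbb Ef_v|\le1/(\eta N)\le p$. For large $n$ it follows that
$$|\mathbb E'f_v|\le3p\le\eta,\qquad\mathbb E'f_v^2\le4/N.$$
By (11), the offset $b(v)=\langle v,X_Av\rangle+\frac{n'}m\mathbb E'f_v$ satisfies $|b(v)|\le\kappa+1$.

Split the unit sphere into the $O(1)$ nonempty sets $\Omega_j=\{v:j\epsilon\le b(v)<(j+1)\epsilon\}$, and put
$$Y_j=\sup_{v\in\Omega_j}\frac1m\sum_{i\notin I\cup A}\big(f_v(U_i)-\mathbb E'f_v\big).$$
Then
$$\max_j(j\epsilon+Y_j)\le\Xi\le\epsilon+\max_j(j\epsilon+Y_j).$$
By (12), $j\epsilon+\mathbb E'Y_j\le\Phi(X_A)+o(1)$. In particular $\mathbb E'Y_j=O(1)$.

Apply Fact 2 to a countable dense subset of $\Omega_j$. The summands are at most $3\eta/m$, and $w=O(1/N+\eta/m)$. So all the inequalities $Y_j\le\mathbb E'Y_j+\epsilon$ hold, except with probability
$$C\exp\big(-c\min\{N,m/\eta\}\big)=C\exp\big(-cm\min\{e^L,KL\}\big)\le e^{-\kappa mL}$$
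for large $n$. When they hold,
$$\Xi\le\Phi(X_A)+2\epsilon+o(1).\tag{13}$$

*Step 3: clusters.* Call $U$ and $V$ *close* if $|\operatorname{tr}H(U)H(V)|>\eta$. This implies $|\operatorname{tr}\pi(UV^{-1})|>\eta$ or $|\operatorname{tr}\pi(UV)|>\eta$. By Lemma 5(a), a Haar random gate is close to a given one with probability at most $q=C(\eta h)^{-(d^2-1)}$.

Split $A$ greedily. As long as some remaining gate is close to at least $\eta m$ other remaining gates, move its index to a set $J$ and their indices to $A_1$. Let $A_2$ be what is left. Then $|J|\le\kappa/\eta\le\ell$ for large $n$, and
$$\operatorname{tr}X_{A_2}^2\le\frac{|A_2|}{m^2}\big(1+\eta m+\eta|A_2|\big)=o(1).$$

To bound the sizes of $A_1$ and $A_2$, fix a candidate for $J$, of size at most $\kappa/\eta$, and condition only on the gates in $I\cup J$. The other gates are independent and Haar random. Consider the event that they contain $k_1$ gates close to some gate of $J$, and $k_2$ further gates in $W$. Its probability is at most
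$$\frac{(n|J|q)^{k_1}}{k_1!}\,\frac{(np)^{k_2}}{k_2!}\le e^{2m}\Big(\frac{n|J|q}m\Big)^{k_1}\Big(\frac{np}m\Big)^{k_2}\le e^{2m-(1-o(1))(L'k_1+Lk_2)},$$
by (11) and $L'\ge L$. There are $e^{o(mL)}$ choices of $(J,k_1,k_2)$. So the probability that $|A|\le\kappa m$ and $L'|A_1|+L|A_2|>\kappa mL$ is at most $e^{-(\kappa-o(1))mL}$.

*Step 4: conclusion.* With the stated probability, the conclusions of Steps 1–3 hold for all lists at once. Let $v$ be a top eigenvector of $X$, and take the list given by Fact 4. For $i\notin I\cup A$ we have
$$\langle v,H_iv\rangle\le\operatorname{Tr}\rho H_i+\eta\le2\eta,$$
so the truncation has no effect at $v$. Therefore $\lambda_{\max}(X)\le\Xi+\ell/m$. Also $\Phi(X_A)\le\Phi(X_{A_1\cup A_2})+|J|/m$. Together with (11) and (13), this proves (10). ∎

### 5.3 Mixing the two mechanisms does not help

From now on, suppose that $L'/L\to r\in[2,\infty]$, and put $\kappa_0=\min\{\theta,r\alpha\}$.

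**Lemma 9.** *Consider a deterministic sequence of gate-sets and disjoint sets $A_1,A_2$ such that*
$$\liminf\Phi(X_{A_1\cup A_2})\ge x,\qquad\operatorname{tr}X_{A_2}^2\to0,\qquad\limsup\frac{L'|A_1|+L|A_2|}{mL}\le\kappa_0.$$
*Let $(a,b)$ be a limit point of $(|A_1|/m,|A_2|/m)$. Then either $(a,b)=(0,\theta)$ and $\kappa_0=\theta$, or $(a,b)=(\alpha,0)$ and $\kappa_0=r\alpha$.*

*Proof.* Pass to a convergent subsequence and put $s=a+b$. Fix $\omega>s$. The resolvents of $X_{A_1}$ and $X_{A_1\cup A_2}$ at $\omega$ are eventually uniformly bounded. By the resolvent identity, their normalized traces differ by $O\big((\operatorname{tr}X_{A_2}^2)^{1/2}\big)=o(1)$. Since $\|X_{A_1}\|\le a+o(1)$, inequality (7) gives $x\le\omega+g_a(\omega)$. By (8) and continuity,
$$a\ge\phi(\max\{s,\omega_*\})>0\qquad\text{whenever }s<\theta.\tag{14}$$

If $r=\infty$, then $a=0$ and $b\le\theta$, so (14) forces $b=\theta$. Now let $r<\infty$, so that $ra+b\le\kappa_0$. There are three cases.

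- If $s\ge\theta$, then $ra+b=(r-1)a+s\ge\theta$, with equality only at $(0,\theta)$.
- If $s\le\omega_*$, then $a\ge\alpha$ by (14). So $ra+b\ge r\alpha$, with equality only at $(\alpha,0)$.
- Otherwise $s=\gamma\omega_*+(1-\gamma)\theta$ with $0<\gamma<1$. By (14) and concavity, $a\ge\gamma\alpha$. Since $\omega_*>\alpha$,
$$ra+b\ge(r-1)\gamma\alpha+\gamma\omega_*+(1-\gamma)\theta>\gamma r\alpha+(1-\gamma)\theta\ge\kappa_0,$$
which is impossible. ∎

### 5.4 Proofs of the main results

*Proof of Theorem 2.* Lemma 7 gives the lower bound on $P_\lambda(x)$. For the upper bound we may pass to a subsequence along which $L'/L\to r$. Fix $0<\kappa<\kappa_0$.

We claim that for some $\epsilon>0$ and all large $n$, the conditions (10) imply $\lambda_{\max}(X)\le x$. Otherwise there is a sequence of counterexamples with $n\to\infty$ and $\epsilon\to0$. Lemma 9 applies to it. Either of its conclusions contradicts $L'|A_1|+L|A_2|\le\kappa mL$, which proves the claim.

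Lemma 8 now gives $P_\lambda(x)\le2e^{-(\kappa-o(1))mL}$. Let $\kappa\uparrow\kappa_0$. ∎

*Proof of Theorem 4.* Take $\kappa=\kappa_0+\epsilon$ in Lemma 8. By Lemma 7, the exceptional probability is $o(P_\lambda(x))$. It therefore suffices to show that, for some $\epsilon>0$ and all large $n$, the conditions (10) and $\lambda_{\max}(X)>x$ force $A=A_1\cup A_2$ to have the stated properties.

Suppose not, and take counterexamples with $n\to\infty$ and $\epsilon\to0$. Lemma 9 applies to them. Note that
$$\|T_A\|=\frac m{|A|}\|X_A\|,\qquad\operatorname{tr}T_A^\dagger T_A=\frac{m^2}{|A|^2}\operatorname{tr}X_A^2 .$$

If $\theta<r\alpha$, then $|A_1|/m\to0$ and $|A_2|/m\to\theta$, so $\operatorname{tr}X_A^2\to0$. Suppose $\|X_A\|$ had a limit point $s<\theta$. Along that subsequence, any $\omega$ with $\max\{s,1\}<\omega<\theta$ would give $\limsup\Phi(X_A)\le\omega+1/\omega<x$, which is impossible. Hence $\|T_A\|\to1$ and $\operatorname{tr}T_A^\dagger T_A\to0$.

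If $\theta>r\alpha$, then $|A|/m\to\alpha$, so $\|X_A\|\le\alpha+o(1)$. By (7) and (8),
$$\operatorname{tr}g_{|X_A|}(\omega_*)\ge\Phi(X_A)-\omega_*\ge g_\alpha(\omega_*)-o(1).$$
Since $g_a(\omega_*)$ is strictly increasing in $a$, the spectral distribution of $|X_A|$ converges to the point mass at $\alpha$. Hence $\operatorname{tr}T_A^\dagger T_A\to1$.

In both cases the stated properties eventually hold, a contradiction. ∎

*Proof of Corollary 3.* Every $\lambda\in\Lambda_t\setminus\Lambda_{t-1}$ satisfies $t/d\le h(\lambda)\le2t$. Some gap $\lambda_k-\lambda_{k+1}$ is at least $h(\lambda)/d$, and it enters $k(d-k)\ge d-1$ factors of Weyl's formula. So $d_\lambda\ge ct^{d-1}$. This order is attained when $\lambda_1=t$ and $\lambda_2-\lambda_d\le1$. Also $\log d_\lambda=O(\log t)$ by (5).

Theorem 2 thus applies to every sequence of such weights, and hence holds uniformly over them. Their number is at most $(2t+1)^d=e^{o(m)}$, so the union bound does not change the rate. ∎

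The upper bound in Theorem 2 used the group only through (3), (4) and the first estimate of Lemma 5(a). For a nontrivial irreducible representation of any compact group, Schur orthogonality gives (3), (4) and $\mu(|\operatorname{tr}\pi|>\eta)\le(\eta N)^{-2}$. Under (2), the upper bound on $P_\lambda(x)$ therefore holds for any sequence of compact groups, with $L'$ replaced by $\log(N^2/m)$.

**Example 1.** We first locate the transition. Substituting $\omega=\theta w$ gives
$$\frac{u(\omega)}\theta=w-\frac1{1+\theta^2(1-w)},\qquad\theta^{-2}\le w\le1.$$
It follows that, in both settings, $\alpha/\theta$ increases continuously and strictly from $0$ to $1$ as $x$ runs over $(2,\infty)$. For finite $r$, the equation $\theta=r\alpha$ thus has exactly one solution. In the symmetric setting $\alpha/\theta=(1-1/\theta)^2$, so the transition occurs at $\theta=(1-r^{-1/2})^{-1}$.

Now take one qubit in the symmetric setting, with $\lambda=(t,-t)$ and $t\sim|\mathcal S|^{3/2}$. Then $d_\lambda=2t+1$, $h(\lambda)=2t$ and $r=4$. Theorem 2 gives
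$$-\log P_\lambda(x)\sim\sqrt{|\mathcal S|}\,\log|\mathcal S|\cdot\begin{cases}2(x-2),&2<x\le5/2,\\[2pt] \frac14\big(x+\sqrt{x^2-4}\big),&x\ge5/2.\end{cases}$$
The Gaussian model predicts an exponent of order $|\mathcal S|^{3/2}$ here. By Theorem 4, the conditioned gate-set contains a cluster of nearly coinciding gates when $x<5/2$, and a family of gates nearly agreeing on one state when $x>5/2$.
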